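# FUSION OF ARBITRARILY MANY COMPRESSED SENSING ALGORITHMS UNDER A RESTRICTED ISOMETRY OF ORDER 2K

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A $K$-sparse signal can be estimated by fusing the supports returned by several recovery algorithms. The guarantee for the FACS scheme of Ambat, Chatterjee and Hari needs a restricted isometry of order $R+K$, where $R$ is the size of the union of the supports. We give a convex fusion rule with a stronger guarantee that needs only order $2K$, for every $R$ and every known bound $\delta<1$ on the isometry constant. At order $tK$, with $t\ge2$ an integer and clean measurements, its squared error is at most $1+\frac{t}{t-1}\frac{\delta^2}{1-\delta^2}$ times the signal energy outside the union. For $t\geq3$, this bound and its optimally tuned noisy version are minimax, as $K,R/K\to\infty$, among all rules that read only the columns in the union. The convex program can have size exponential in $K$. When $t-1>4\delta/(1-\delta^2)$, a polynomial-time iteration approaches the same bound up to an explicit factor, which tends to one as $t\to\infty$ or $\delta\to0$.

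***Index Terms*:** Compressed Sensing, Fusion, Restricted Isometry, Aggregation, Minimax Error

## 1. INTRODUCTION

Different recovery algorithms in Compressed Sensing (CS) often find different parts of the true support. Fusion of Algorithms for Compressed Sensing (FACS), due to Ambat, Chatterjee and Hari [1, 2], exploits this by solving a least-squares (LS) problem on the union of the estimated supports. Theorem 1 of [1] bounds the resulting gain over each participant. It requires the size $R$ of the union to be at most the number of measurements, and the Restricted Isometry Property (RIP) to hold at order $R+K$. Both requirements become harder to meet as participants are added.

We replace the LS step by a penalized one and obtain the following results.

- RIP of order $2K$, with any known constant $\delta<1$, suffices for every $R$ (Theorem 1). The guaranteed gain exceeds that of [1], even after the output is pruned to $K$ entries (Corollary 1). This rule is convex but can have size exponential in $K$.
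- At order $tK$ with $t-1>4\delta/(1-\delta^2)$, a polynomial-time iteration achieves the same bound up to an explicit factor (Theorem 2).
- For each integer $t\ge3$, each $\delta$ and each noise level, the tuned bound is asymptotically optimal among rules that read only the columns in the union (Theorem 3). For $t=2$ an explicit gap remains.
- No sharper analysis of FACS can give these results. FACS can fail completely at any fixed order $tK$. For $K\ge5$, its worst-case error at order $R+K$ exceeds our tuned, unpruned bound at order $2K$ (Proposition 1).

**Relation to prior work:** The later schemes [3, 4, 5] also rest on LS over a merged support. The best published estimates we know for the steps of FACS are those of Song, Xia and Liu [6, Lemma 5], which again need order $R+K$. A bound independent of $R$ follows from applying the theorem of Cai and Zhang [7] to $\ell_1$ minimization on the union. That bound needs $\delta_{tK}<\sqrt{(t-1)/t}$, and its constant does not tend to one as $\delta\to0$. When the union misses no atom, the noise constant $(1-\delta_{2K})^{-1/2}$ follows from Kirszbraun's extension theorem, a tool used for CS decoders in [8, 9]. Our concern is the additional error caused by missed atoms.

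Several of our tools are borrowed. The variance penalty and its first-order analysis are adapted from Q-aggregation [10], which Bellec [11] applied to families of supports to control prediction error. The resulting penalty is a relative of the $k$-support norm [12] and of the quadratic envelope [13]. We also use Maurey's averaging argument [14], firm thresholding [15], and dependent rounding [16], which takes the place of the sparse decomposition in [7].

## 2. COMPRESSED SENSING: BACKGROUND

A $K$-sparse signal $\mathbf x\in\mathbb R^N$ with support $\mathcal T$ is observed as

$$\mathbf b=\mathbf A\mathbf x+\mathbf w,\qquad \mathbf A\in\mathbb R^{M\times N},\tag{1}$$

where $K$ is known and the noise $\mathbf w$ is arbitrary.

**Definition 1.** *The restricted isometry constant $\delta_L$ is the least $\delta\ge0$ such that every $L$-sparse $\mathbf z$ obeys*

$$(1-\delta)\|\mathbf z\|^2\le\|\mathbf A\mathbf z\|^2\le(1+\delta)\|\mathbf z\|^2.\tag{2}$$

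Suppose that $P\ge2$ algorithms return estimates $\hat{\mathbf x}_i$ supported on sets $\hat{\mathcal T}_i$ of size $K$. Put

$$\Gamma=\bigcup_{i}\hat{\mathcal T}_i,\qquad R=|\Gamma|,\qquad \epsilon=\|\mathbf x_{\Gamma^c}\|,\qquad\omega=\|\mathbf w\|.$$

For $\epsilon>0$, let $\eta_i=\epsilon/\|\mathbf x_{\hat{\mathcal T}_i^c}\|$ and $\zeta=\omega/\epsilon$. The gain in Signal-to-Reconstruction-Error Ratio (SRER) of an estimate $\hat{\mathbf x}$ over algorithm $i$ is $\|\mathbf x-\hat{\mathbf x}_i\|^2/\|\mathbf x-\hat{\mathbf x}\|^2$.

FACS solves LS on $\Gamma$, keeps the $K$ entries of largest magnitude, and refits on them. If $R\le M$ and $\delta_{R+K}\le\delta<1$, then [1, Theorem 1] guarantees the gain

$$\frac{(1-\delta)^4}{(1+\delta+3\zeta)^2\,\eta_i^2}.\tag{3}$$

**Notations:** Vector norms are Euclidean unless marked otherwise. The vector $\mathbf z_{\mathcal S}$ agrees with $\mathbf z$ on $\mathcal S$ and vanishes elsewhere, and $\mathbb R^{\mathcal S}$ is the space of vectors supported in $\mathcal S$. We write $\mathbf A_{\mathcal S}$ for a column submatrix, $\mathbf z^K$ for a best $K$-sparse approximation, and $\mathbf 1$ for the all-ones vector. The random vectors in Section 3 take finitely many values.

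## 3. FUSION FRAMEWORK

A *fusion rule* is any map, possibly randomized, from $(\mathbf A_\Gamma,\mathbf b,\hat{\mathcal T}_1,\dots,\hat{\mathcal T}_P)$ to $\mathbb R^N$. FACS is an example. Throughout this section we fix an integer $t\ge2$ and $\delta\in(0,1)$, and assume:

**(A)** *Inequality (2) holds for all $tK$-sparse vectors supported in $\Gamma\cup\mathcal T$.*

Assumption (A) follows from $\delta_{tK}\le\delta$. It also follows, for every $t$, from the hypothesis $\delta_{R+K}\le\delta$ of [1].

Choose a tuning parameter $\nu\in(0,\delta)$. When $\mathbf w=\mathbf 0$ we also allow $\nu=0$, reading $\omega^2/\nu$ as $0$. Define

$$\kappa=\frac t{t-1},\qquad a=\frac{\delta^2+\nu}{1+\nu},\qquad \rho=a+\nu,\qquad g=2a-a^2-\delta^2,\tag{4}$$

$$C(\nu)=\frac{\delta^2+2\nu+\nu^2}{1-\delta^2},\qquad \Delta=\kappa\epsilon^2+\frac{\omega^2}{2\nu}.$$

Substitution shows that $\delta^2\le a<\delta$, that $g=(1-a)\rho>0$, and that $\rho^2/g=C(\nu)$. Our rules are built on the quadratic form

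$$Q(\mathbf z)=2a\|\mathbf A\mathbf z\|^2-g\|\mathbf z\|^2 .$$

This form may be indefinite, but the vectors in (A) satisfy

$$(\delta-a)^2\|\mathbf z\|^2\le Q(\mathbf z)\le(\delta+a)^2\|\mathbf z\|^2.\tag{5}$$

The following lemma controls any estimate that is an average of sparse vectors.

**Lemma 1.** *Let $\mathbf Z$ be a random vector in $\mathbb R^\Gamma$ that always has at most $(t-1)K$ non-zero entries outside $\mathcal T$. Put $\mathbf u=\mathbb E\mathbf Z$ and $\mathbf h=\mathbf u-\mathbf x_\Gamma$. Under (A),*

$$g\|\mathbf h\|^2\le\rho^2\Delta+\mathbb EQ(\mathbf Z-\mathbf u)-\tfrac1t\mathbb EQ(\mathbf Z-\mathbf x_\Gamma)+2\rho\langle\mathbf A\mathbf u-\mathbf b,\mathbf A\mathbf h\rangle.\tag{6}$$

*Proof:* Let $\mathbf z\in\mathbb R^\Gamma$ be such that $\mathcal S=\operatorname{supp}(\mathbf z)\cup\mathcal T$ has at most $tK$ elements. We claim that

$$\langle\mathbf A\mathbf z,\mathbf A\mathbf x_{\Gamma^c}\rangle^2\le\epsilon^2Q(\mathbf z).\tag{7}$$

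We may assume $\epsilon>0$ and $\|\mathbf z\|=1$. Put $d=\|\mathbf A\mathbf z\|^2-1$. By (A), the vector $(\mathbf A_{\mathcal S}^T\mathbf A_{\mathcal S}-\mathbf I)\mathbf z$ has norm at most $\delta$. Bessel's inequality for the orthonormal pair $\mathbf z$, $\mathbf x_{\Gamma^c}/\epsilon$ gives

$$\epsilon^{-2}\langle\mathbf A\mathbf z,\mathbf A\mathbf x_{\Gamma^c}\rangle^2\le\delta^2-d^2\le\delta^2+a^2+2ad=Q(\mathbf z),$$

which is (7).

Apply (7) to $\mathbf z=\mathbf Z-\mathbf x_\Gamma$, use the arithmetic-geometric mean inequality, and take expectations. This gives

$$2\rho\langle\mathbf A\mathbf h,\mathbf A\mathbf x_{\Gamma^c}\rangle\le\kappa\rho^2\epsilon^2+(1-\tfrac1t)\,\mathbb EQ(\mathbf Z-\mathbf x_\Gamma).$$

Also, $2\rho\langle\mathbf A\mathbf h,\mathbf w\rangle\le2\nu\|\mathbf A\mathbf h\|^2+\rho^2\omega^2/(2\nu)$. Since $\mathbf A\mathbf u-\mathbf b=\mathbf A\mathbf h-\mathbf A\mathbf x_{\Gamma^c}-\mathbf w$, it follows that

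$$2\rho\langle\mathbf A\mathbf u-\mathbf b,\mathbf A\mathbf h\rangle\ge2a\|\mathbf A\mathbf h\|^2-\rho^2\Delta-(1-\tfrac1t)\,\mathbb EQ(\mathbf Z-\mathbf x_\Gamma).$$

To obtain (6), substitute $2a\|\mathbf A\mathbf h\|^2=g\|\mathbf h\|^2+Q(\mathbf h)$ and $Q(\mathbf h)=\mathbb EQ(\mathbf Z-\mathbf x_\Gamma)-\mathbb EQ(\mathbf Z-\mathbf u)$. ∎

### 3.1. Variance-Penalized Fusion (VPF)

VPF fits the measurements by a mixture of $K$-sparse vectors and penalizes the spread of the mixture, as measured by $Q$.

---

**Algorithm 1** VPF

**Inputs:** $\mathbf A_\Gamma$, $\mathbf b$, $K$, $t$, $\delta$, $\nu$.

1: Over random vectors $\mathbf Z$ with $K$-sparse values in $\mathbb R^\Gamma$, minimize

$$\|\mathbf b-\mathbf A\,\mathbb E\mathbf Z\|^2+\frac1{t\rho}\,\mathbb EQ(\mathbf Z-\mathbb E\mathbf Z).\tag{8}$$

**Output:** $\mathbf u=\mathbb E\mathbf Z$, or $\mathbf u^K$ if a $K$-sparse estimate is required.

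---

We first check that (8) has a minimizer. By (5),

$$\|\mathbf u\|_Q=\min\Big\{\sum_{\mathcal S}Q(\mathbf z^{(\mathcal S)})^{1/2}:\ \mathbf z^{(\mathcal S)}\in\mathbb R^{\mathcal S},\ \sum_{\mathcal S}\mathbf z^{(\mathcal S)}=\mathbf u\Big\}$$

is a norm on $\mathbb R^\Gamma$, where $\mathcal S$ runs over the $K$-subsets of $\Gamma$. If $\mathbb E\mathbf Z=\mathbf u$, Jensen's inequality gives $\|\mathbf u\|_Q^2\le\mathbb E\|\mathbf Z\|_Q^2\le\mathbb EQ(\mathbf Z)$. Equality is attained by taking an optimal decomposition and letting $\mathbf Z=\mathbf z^{(\mathcal S)}/p_{\mathcal S}$ with probability $p_{\mathcal S}=Q(\mathbf z^{(\mathcal S)})^{1/2}/\|\mathbf u\|_Q$, or $\mathbf Z=\mathbf 0$ if $\mathbf u=\mathbf 0$. So (8) is equivalent to

$$\min_{\mathbf u\in\mathbb R^\Gamma}\ \|\mathbf b-\mathbf A\mathbf u\|^2-\frac{2a}{t\rho}\|\mathbf A\mathbf u\|^2+\frac{g\|\mathbf u\|^2+\|\mathbf u\|_Q^2}{t\rho}.\tag{9}$$

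Because $2a\le t\rho$ and $g>0$, this objective is strongly convex. The output $\mathbf u$ therefore exists and is unique.

<u>*Theoretical Guarantees:*</u> Neither $P$ nor $R$ appears in the following bound.

**Theorem 1.** *Under (A), for any $P$ and $R$, including $R>M$, the output $\mathbf u$ of VPF satisfies*

$$\|\mathbf x-\mathbf u\|^2\le\epsilon^2+\frac{\delta^2+2\nu+\nu^2}{1-\delta^2}\Big(\frac t{t-1}\,\epsilon^2+\frac{\omega^2}{2\nu}\Big).\tag{10}$$

*If $\epsilon>0$, its SRER gain over algorithm $i$ is at least*

$$\frac1{\big[1+C(\nu)\big(\kappa+\zeta^2/(2\nu)\big)\big]\eta_i^2}.$$

*For clean measurements, $\nu=0$ and $t=2$, this gain is $\dfrac{1-\delta^2}{(1+\delta^2)\eta_i^2}$.*

*Proof:* Let $\mathbf Z$ minimize (8). Put $\mathbf h=\mathbf u-\mathbf x_\Gamma$ and $V_Q=\mathbb EQ(\mathbf Z-\mathbf u)$.

Replace $\mathbf Z$, independently and with probability $p$, by the $K$-sparse vector $\mathbf x_\Gamma$. The mean becomes $\mathbf u-p\mathbf h$, and $V_Q$ becomes $(1-p)V_Q+p(1-p)Q(\mathbf h)$. The derivative of the objective at $p=0$ must be non-negative, so

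$$2\rho\langle\mathbf A\mathbf u-\mathbf b,\mathbf A\mathbf h\rangle\le\frac{Q(\mathbf h)-V_Q}{t}.\tag{11}$$

Let $\bar{\mathbf Z}$ be the average of $t-1$ independent copies of $\mathbf Z$. It is $(t-1)K$-sparse, has mean $\mathbf u$, and satisfies $\mathbb EQ(\bar{\mathbf Z}-\mathbf u)=V_Q/(t-1)$. Hence

$$\mathbb EQ(\bar{\mathbf Z}-\mathbf u)-\tfrac1t\mathbb EQ(\bar{\mathbf Z}-\mathbf x_\Gamma)=\frac{V_Q}{t-1}-\frac1t\Big(Q(\mathbf h)+\frac{V_Q}{t-1}\Big)=\frac{V_Q-Q(\mathbf h)}t.\tag{12}$$

Apply Lemma 1 to $\bar{\mathbf Z}$. The right sides of (11) and (12) cancel, which leaves $\|\mathbf h\|^2\le\rho^2\Delta/g=C(\nu)\Delta$.

Since $\|\mathbf x-\mathbf u\|^2=\epsilon^2+\|\mathbf h\|^2$, we obtain (10). The gain follows from $\|\mathbf x-\hat{\mathbf x}_i\|\ge\|\mathbf x_{\hat{\mathcal T}_i^c}\|=\epsilon/\eta_i$. ∎

One choice of $\nu$, made without knowing $\epsilon$ or $\omega$, improves on (3) at every noise level, even after pruning.

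**Corollary 1.** *Let $\delta_{2K}\le\delta$, $t=2$ and $\nu=\delta^2/2$. Then*

$$\|\mathbf x-\mathbf u^K\|^2\le\frac{(1+11\delta^2)\epsilon^2+6\omega^2}{1-\delta^2}.\tag{13}$$

*For $\epsilon>0$, the resulting SRER gain is strictly larger than (3).*

*Proof:* The hard thresholding bound of Shen and Li [17, Theorem 1] gives $\|\mathbf u^K-\mathbf y\|^2\le\frac{3+\sqrt5}2\|\mathbf u-\mathbf y\|^2$ for every $\mathbf u$ and every $K$-sparse $\mathbf y$. Here $C(\nu)\le\frac{9\delta^2}{4(1-\delta^2)}$, so

$$\|\mathbf u-\mathbf x_\Gamma\|^2\le\frac94\cdot\frac{2\delta^2\epsilon^2+\omega^2}{1-\delta^2}.$$

As $\frac94\cdot\frac{3+\sqrt5}2<6$, inequality (13) follows.

For the comparison, note that $(1-\delta)^4<1-\delta^2$ and $\big(\frac{1+\delta}{1-\delta}\big)^3\ge1+6\delta+18\delta^2$. These give

$$\frac{1+17\delta^2+9\zeta^2}{1-\delta^2}<\frac{(1+\delta+3\zeta)^2}{(1-\delta)^4},\tag{14}$$

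which is more than we need. ∎

The bound (10) includes the case $\epsilon=0$, and gives exact recovery when $\epsilon=\omega=0$. No order below $2K$ can do so for all $\delta<1$. Indeed, on $R=2K$ atoms, the Gram matrix $\mathbf I-\mathbf 1\mathbf 1^T/(2K)$ has $\delta_{2K-1}<1$, yet two distinct $K$-sparse vectors have the same measurements.

### 3.2. Fusion by Iterative Thresholding

The program (9) involves $\binom RK\le(eP)^K$ supports. We now avoid listing them. Put $s=(t-1)K$ and

$$\lambda=\frac{(\delta+a)^2-(\delta-a)^2/t}{2\rho},\qquad\gamma=\frac1{2P},\qquad\sigma=\gamma\lambda.$$

Since $0<\lambda\le\frac12(\delta^2/a+2\delta+a)<2$, we have $0<\sigma\kappa<1$.

Define a map $\mathcal F$ on $\mathbb R^\Gamma$ as follows. If $\mathbf v$ is $s$-sparse, then $\mathcal F(\mathbf v)=\mathbf v$. Otherwise choose $\tau>0$ so that the numbers

$$\pi_j=\min\Big\{1,\ \max\Big\{0,\ \frac{|v_j|/\tau-2\sigma}{1-\sigma\kappa}\Big\}\Big\},\qquad j\in\Gamma,$$

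sum to $s$, and set

$$\mathcal F(\mathbf v)_j=\operatorname{sign}(v_j)\max\{0,\ |v_j|-\sigma\tau(2-\kappa\pi_j)\}.$$

The sum of the $\pi_j$ is continuous and piecewise linear in $1/\tau$, and rises from $0$ to $|\operatorname{supp}(\mathbf v)|>s$. So $\tau$ exists and can be found by sorting the breakpoints.

---

**Algorithm 2** Fusion by iterative thresholding

**Inputs:** those of Algorithm 1, $P$, and an integer $n$.

**Initialization:** $\mathbf u_0=\mathbf 0$.

1: For $k=1,\dots,2n$, set $\mathbf u_k=\mathcal F\big(\mathbf u_{k-1}+\gamma(\mathbf A^T(\mathbf b-\mathbf A\mathbf u_{k-1}))_\Gamma\big)$.

**Output:** $\bar{\mathbf u}=\frac1n\sum_{k=n+1}^{2n}\mathbf u_k$.

---

**Theorem 2.** *Assume (A), and suppose that $\chi=\dfrac{4a\delta}{(t-1)g}<1$. Put $\mu=(1-\chi)(1-a)/(2P)$. For $n\ge1/\mu$, Algorithm 2 uses $O(nR(M+\log R))$ arithmetic operations, and*

$$\|\mathbf x-\bar{\mathbf u}\|^2\le\epsilon^2+\Big(1+\frac1{\mu n}\Big)\frac{C(\nu)\Delta}{1-\chi}+(1+\mu)^{-n}\|\mathbf x\|^2.\tag{15}$$

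*For every $\nu$ we have $\chi\le\frac{4\delta}{(t-1)(1-\delta^2)}$. If $\delta<\frac{t-1}{t+1}$, then $\chi<1$ for all $\nu$ close enough to $\delta$.*

*Proof:* Take any $\mathbf v\in\mathbb R^\Gamma$, and put $\mathbf u=\mathcal F(\mathbf v)$, $\boldsymbol\phi=(\mathbf v-\mathbf u)/\sigma$ and $\mathbf h=\mathbf u-\mathbf x_\Gamma$.

*Step 1: rounding.* We construct $\mathbf Z$ as in Lemma 1, with mean $\mathbf u$, such that $V=\mathbb E\|\mathbf Z-\mathbf u\|^2$ satisfies

$$\mathbb EQ(\mathbf Z-\mathbf u)\le(\delta+a)^2V,\qquad V\le\frac{\|\mathbf h\|^2}{t-1}+\langle\boldsymbol\phi,\mathbf h\rangle.\tag{16}$$

If $\mathbf v$ is $s$-sparse, take $\mathbf Z=\mathbf u$. Otherwise the definition of $\mathcal F$ gives $\pi_j=\min\{1,|u_j|/\tau\}$ and $|\phi_j|\le\tau(2-\kappa\pi_j)$. Moreover, $\phi_j=\tau(2-\kappa\pi_j)\operatorname{sign}(u_j)$ whenever $u_j\neq0$.

Round the numbers $\pi_j$, $j\in\Gamma\setminus\mathcal T$, as in [16]. While two of them are fractional, keep their sum fixed and move the pair to one of the two ends of its segment in $[0,1]^2$, with probabilities that preserve its mean. If one fractional number remains at the end, round it alone without bias. The resulting $\pi_j^*\in\{0,1\}$ have means $\pi_j$, and their sum is at most $s$.

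Set $Z_j=\tau\operatorname{sign}(u_j)\pi_j^*$ when $j\notin\mathcal T$ and $0<\pi_j<1$, and $Z_j=u_j$ otherwise. Then $\mathbf Z-\mathbf u$ is a sum of $2$-sparse martingale differences. Their cross terms have mean zero in any quadratic form, so (5) gives the first part of (16).

For the second part, note that $V=\tau^2\sum_{j\in\Gamma\setminus\mathcal T}\pi_j(1-\pi_j)$ and $\kappa\le2$. For $j\in\Gamma\setminus\mathcal T$ we have $h_j=u_j$ and $|u_j|\ge\tau\pi_j$, so

$$\frac{h_j^2}{t-1}+\phi_jh_j\ge\tau^2\Big(\frac{\pi_j^2}{t-1}+2\pi_j-\kappa\pi_j^2\Big)=\tau^2\big(\pi_j(1-\pi_j)+\pi_j\big).$$

For $j\in\Gamma\cap\mathcal T$, minimizing over $h_j$ gives

$$\frac{h_j^2}{t-1}+\phi_jh_j\ge-\tau^2(t-1)\Big(1-\frac{\kappa\pi_j}2\Big)^2\ge-\tau^2(t-1)\Big(1-\frac{\kappa\pi_j}2\Big)\ge\tau^2\big(\pi_j-(t-1)\big).$$

The sum over $j\in\Gamma$ is at least $V+\tau^2(s-(t-1)K)=V$. This proves (16).

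*Step 2: one iterate.* By (5) and (16),

$$\begin{aligned}\mathbb EQ(\mathbf Z-\mathbf u)-\tfrac1t\mathbb EQ(\mathbf Z-\mathbf x_\Gamma)&\le(\delta+a)^2V-\tfrac1t(\delta-a)^2\big(V+\|\mathbf h\|^2\big)\\&=2\rho\lambda V-\tfrac1t(\delta-a)^2\|\mathbf h\|^2\\&\le\frac{4a\delta}{t-1}\|\mathbf h\|^2+2\rho\lambda\langle\boldsymbol\phi,\mathbf h\rangle.\end{aligned}$$

Put $\mathbf f=(\mathbf A^T(\mathbf A\mathbf u-\mathbf b))_\Gamma+\lambda\boldsymbol\phi$ and $r^2=C(\nu)\Delta/(1-\chi)$. Lemma 1 and the identity $g=(1-a)\rho$ now give

$$\mu\big(\|\mathbf h\|^2-r^2\big)\le2\gamma\langle\mathbf f,\mathbf h\rangle.\tag{17}$$

*Step 3: convergence.* Since $\Gamma$ is a union of $P$ sets of size $K$, assumption (A) gives $\mathbf A_\Gamma^T\mathbf A_\Gamma\preceq(1+\delta)P\,\mathbf I$. So $\mathbf W=\mathbf I-\gamma\mathbf A_\Gamma^T\mathbf A_\Gamma$, acting on $\mathbb R^\Gamma$, satisfies $\mathbf 0\preceq\mathbf W\preceq\mathbf I$.

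Let $\mathbf h_k$ and $\mathbf f_k$ correspond to $\mathbf u_k$, and put $D_k=\langle\mathbf h_k,\mathbf W\mathbf h_k\rangle$. The update can be written as $\gamma\mathbf f_k=\mathbf W(\mathbf h_{k-1}-\mathbf h_k)$. Hence (17) yields

$$\mu\big(\|\mathbf h_k\|^2-r^2\big)\le D_{k-1}-D_k.\tag{18}$$

As $D_k\le\|\mathbf h_k\|^2$, we get $(1+\mu)(D_k-r^2)\le D_{k-1}-r^2$, and so $D_n\le r^2+(1+\mu)^{-n}\|\mathbf x\|^2$. Summing (18) over $n<k\le2n$ and using convexity gives $\|\bar{\mathbf u}-\mathbf x_\Gamma\|^2\le r^2+D_n/(\mu n)$. This implies (15).

Finally,

$$\frac ag=\frac{(\delta^2+\nu)(1+\nu)}{(1-\delta^2)(\delta^2+2\nu+\nu^2)}\le\frac1{1-\delta^2},$$

and $a/g\to1/(2(1-\delta))$ as $\nu\to\delta$. The two statements about $\chi$ follow. ∎

For example, take $\nu=\delta^2/2$ and $t-1\ge12\delta/(1-\delta^2)$, so that $\chi\le1/3$. For $\epsilon>0$ and large $n$, the proof of Corollary 1 gives (13) for $\bar{\mathbf u}^K$, with $17$ and $9$ in place of $11$ and $6$. By (14), an efficiently computed $K$-sparse estimate thus improves on (3) for every $\delta<1$, at an RIP order independent of $P$.

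## 4. WORST-CASE EXAMPLES AND RESULTS

For $\epsilon>0$ and $\omega\ge0$, define

$$\Phi(\epsilon,\omega)=\min_\nu\,C(\nu)\Big(\epsilon^2+\frac{\omega^2}{2\nu}\Big),$$

where $\nu$ ranges over its allowed values. If $\omega=0$, the minimum is at $\nu=0$. If $\omega>0$, it is attained in $(0,\delta)$, because the expression diverges at $0$ and has positive derivative at $\delta$. With $\nu$ tuned to $\zeta$, Theorem 1 reads

$$\|\mathbf x-\mathbf u\|^2\le\epsilon^2+\Phi(\sqrt\kappa\,\epsilon,\omega).\tag{19}$$

**Lemma 2.** *For $\epsilon>0$ and $\omega\ge0$, some $a\in[\delta^2,\delta)$ satisfies*

$$\Phi(\epsilon,\omega)\le\Big(\frac{\sqrt{\delta^2-a^2}}{1-a}\,\epsilon+\frac{\omega}{\sqrt{1-a}}\Big)^2.$$

*Proof:* Let $a$ depend on $\nu$ as in (4), and denote the two coefficients by $X$ and $Y$. Since $\nu(1-a)=a-\delta^2$, we have $X^2+2\nu Y^2=g/(1-a)^2=C(\nu)$. The ratio $2\nu Y/X$ is continuous on $[0,\delta)$, vanishes at $0$ and diverges at $\delta$. Choose $\nu$ so that it equals $\omega/\epsilon$. Then $(X\epsilon+Y\omega)^2=C(\nu)(\epsilon^2+\omega^2/(2\nu))$. ∎

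The examples below have $\Gamma=\{1,\dots,R\}$ and use square matrices with $R+1$ columns. A block-diagonal sum with a wide matrix satisfying the same RIP turns them into examples with $M\ll N$.

### 4.1. Arbitrary Fusion Rules

**Theorem 3.** *Let $t,K\ge2$ and $R\ge tK$ be integers, and let $\delta\in(0,1)$, $\epsilon>0$ and $\omega\ge0$. If $t=2$, assume also that $R\le2K(1+\delta^{-2})$. Put*

$$\kappa'=\frac t{t-1}\Big(1-\frac1K\Big)\Big(1-\frac{K-1}R\Big).$$

*Fix any supports $\hat{\mathcal T}_i$ with union $\Gamma$, and any fusion rule, which may depend on all these parameters. Then there are $\mathbf A$ with $\delta_{tK}\le\delta$, a $K$-sparse $\mathbf x$ with $\|\mathbf x_{\Gamma^c}\|=\epsilon$, and $\mathbf w$ with $\|\mathbf w\|=\omega$, for which the output $\hat{\mathbf x}$ of the rule satisfies*

$$\mathbb E\|\mathbf x-\hat{\mathbf x}\|^2\ge\epsilon^2+\Phi(\sqrt{\kappa'}\,\epsilon,\omega).$$

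*Proof:* We build a family of instances that all have the same $\mathbf A_\Gamma$ and $\mathbf b$. Take $a$ from Lemma 2 applied to $(\sqrt{\kappa'}\epsilon,\omega)$, and put

$$c=\sqrt{\delta^2-a^2},\qquad c_0=c\sqrt{\kappa/K},\qquad\beta=\frac{t-2}{t-1}(\delta+a).$$

For $\mathcal U\subset\Gamma$ of size $K-1$, define on $\mathbb R^R$

$$\mathbf G=(1-a)\mathbf I+\frac\beta{tK}\mathbf 1\mathbf 1^T,\qquad\mathbf q=c_0\Big(\frac1t\mathbf 1-\mathbf 1_{\mathcal U}\Big),\qquad\mathbf d=\mathbf 1_{\mathcal U}-\frac{K-1}R\mathbf 1.$$

Then $\mathbf d\perp\mathbf 1$ and $c_0^2\|\mathbf d\|^2=\kappa'c^2$. Also $\mathbf q=c_0(p\mathbf 1-\mathbf d)$, where $p=\frac1t-\frac{K-1}R\in[0,\frac1t]$.

*The matrices.* The number $\mathbf q^T\mathbf G^{-1}\mathbf q$ does not depend on $\mathcal U$. We check that it is at most $1+a$. Since $a\geq\delta^2$, we have $c^2\le a(1-a)$ and $c^2/(1-a^2)\le\delta^2/(1+\delta^2)$. For $t\ge3$, the first inequality gives

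$$\mathbf q^T\mathbf G^{-1}\mathbf q=\frac{\kappa'c^2}{1-a}+\frac{c_0^2p^2R}{1-a+\beta R/(tK)}\le\frac32a+\frac{\delta-a}{t-2}<1+a.$$

For $t=2$, the second gives $\mathbf q^T\mathbf G^{-1}\mathbf q=\frac R{2K}\frac{c^2}{1-a}\le1+a$. For each $\mathcal U$ and each sign we can therefore set

$$\mathbf A=\begin{pmatrix}\mathbf G^{1/2}&\pm\mathbf G^{-1/2}\mathbf q\\ \mathbf 0&\pm\sqrt{1+a-\mathbf q^T\mathbf G^{-1}\mathbf q}\end{pmatrix},\qquad\mathbf A^T\mathbf A=\begin{pmatrix}\mathbf G&\pm\mathbf q\\ \pm\mathbf q^T&1+a\end{pmatrix}.\tag{20}$$

*The RIP.* Let $\mathcal S\subseteq\Gamma$ have size $tK$, and write $|\mathcal S\cap\mathcal U|=(1-z)K$ with $z\in[0,1]$. Direct computation gives

$$\|\mathbf q_{\mathcal S}\|^2=c^2\Big(1-\frac{t-2}{t-1}z\Big),\qquad\frac{\langle\mathbf 1,\mathbf q_{\mathcal S}\rangle^2}{tK}=\frac{c^2z^2}{t-1}.$$

Let $\mathbf G_{\mathcal S}$ be the principal submatrix of $\mathbf G$ on $\mathcal S$, and view $\mathbf q_{\mathcal S}$ as a vector indexed by $\mathcal S$. Then

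$$\mathbf q_{\mathcal S}^T\big(\mathbf G_{\mathcal S}-(1-\delta)\mathbf I\big)^{-1}\mathbf q_{\mathcal S}\le\frac{c^2}{\delta-a}=\delta+a.$$

The matrix $(1+\delta)\mathbf I-\mathbf G_{\mathcal S}$ has eigenvalue $(\delta+a)/(t-1)$ on constant vectors and $\delta+a$ on their orthogonal complement. Hence

$$\mathbf q_{\mathcal S}^T\big((1+\delta)\mathbf I-\mathbf G_{\mathcal S}\big)^{-1}\mathbf q_{\mathcal S}=\frac{c^2}{\delta+a}\Big(1-\frac{t-2}{t-1}(z-z^2)\Big)\le\delta-a.$$

By Schur complements, the Gram matrix on $\mathcal S\cup\{R+1\}$ has its spectrum in $[1-\delta,1+\delta]$. Every set of $tK$ columns lies in such a set, so $\delta_{tK}\le\delta$.

*The signals.* Using the same sign as in (20), put

$$\mathbf x=(\xi\mathbf 1_{\mathcal U},\pm\epsilon),\qquad\mathbf w=\Big(-\omega\frac{\mathbf d}{\|\mathbf d\|},0\Big),\qquad\xi\|\mathbf d\|=\frac{c\sqrt{\kappa'}\epsilon}{1-a}+\frac\omega{\sqrt{1-a}}.$$

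The first $R$ entries of $\mathbf b$ are a fixed multiple of $\mathbf 1$ plus

$$\Big(\xi\sqrt{1-a}-\frac{c_0\epsilon}{\sqrt{1-a}}-\frac\omega{\|\mathbf d\|}\Big)\mathbf d=\mathbf 0.$$

The last entry of $\mathbf b$ is fixed as well. So the input to the rule depends neither on $\mathcal U$ nor on the sign.

Choose $\mathcal U$ and the sign uniformly and independently. The mean squared error of the rule is then at least the variance of $\mathbf x$, which is $\epsilon^2+\xi^2\|\mathbf d\|^2\ge\epsilon^2+\Phi(\sqrt{\kappa'}\epsilon,\omega)$. Some member of the family has at least the average error. ∎

For $t\ge3$, we have $\kappa'\to\kappa$ as $K,R/K\to\infty$. Since $\Phi(\sqrt{\kappa'}\epsilon,\omega)\ge(\kappa'/\kappa)\Phi(\sqrt\kappa\epsilon,\omega)$, the right side of (19) is the limiting minimax error. For $t=2$, the lower bound reaches the factor $2-\delta^2/(1+\delta^2)$ as $K\to\infty$, whereas (19) has the factor $2$. We do not close this gap.

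### 4.2. Comparison with FACS

**Proposition 1.** *Let $\delta\in(0,1)$.*

*(i) For integers $t,K\ge2$ and $R\ge tK/\delta$, there are instances with $R\le M$, $\delta_{tK}\le\delta$, $\|\mathbf x\|\ge1$ and arbitrarily small $\epsilon,\omega$ on which FACS selects no correct atom.*

*(ii) For $K\ge5$, $\epsilon>0$ and $\omega\ge0$, there is an instance with $P=2$ and $\delta_{R+K}\le\delta$ on which the squared error of FACS is strictly larger than the bound (19) for $t=2$.*

*Proof:* (i) Take $0<\theta<1$ and $\mathcal U\subset\Gamma$ of size $K-1$. Put

$$\mathbf G=\mathbf I-\frac{1-\theta^2}R\mathbf 1\mathbf 1^T,\quad\mathbf A=\operatorname{diag}(\mathbf G^{1/2},1),\quad\mathbf x=(\mathbf 1_{\mathcal U},\theta),\quad\mathbf w=(-\theta\mathbf 1,0).$$

Then $\delta_{tK}\le tK/R\le\delta$. Since $\mathbf G^{1/2}\mathbf 1=\theta\mathbf 1$, the LS solution on $\Gamma$ is $\mathbf 1_{\mathcal U}-\mathbf 1$. It vanishes on $\mathcal U$ and has magnitude one on more than $K$ wrong atoms. Now let $\theta\to0$.

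(ii) Take $a$ from Lemma 2 applied to $(\epsilon,\omega)$. Use the matrix (20) with $t=2$, $R=2K$ and the plus sign. The RIP computation above, with $\mathcal S=\Gamma$, shows that (2) holds for all vectors. Put $\mathbf d'=\mathbf 1_{\mathcal U}-\frac12\mathbf 1$, so that $\|\mathbf d'\|^2=K/2$, and let

$$\mathbf x=(\xi\mathbf 1_{\mathcal U},\epsilon),\qquad\mathbf w=\Big(-\omega\frac{\mathbf d'}{\|\mathbf d'\|},0\Big),\qquad\xi_0\|\mathbf d'\|=\frac{c\epsilon}{1-a}+\frac\omega{\sqrt{1-a}}.$$

The LS solution on $\Gamma$ is $\xi\mathbf 1_{\mathcal U}-\xi_0\mathbf d'$. For $0<\xi<\xi_0$, FACS keeps $K$ wrong atoms, each with coefficient $\xi_0/2$. Refitting leaves them unchanged, because the columns of $\mathbf A_\Gamma$ are orthogonal.

The squared error is $\epsilon^2+(K-1)\xi^2+K\xi_0^2/4$, and $K\xi_0^2\ge2\Phi(\epsilon,\omega)$. As $\xi\uparrow\xi_0$, the limit of the squared error is therefore at least

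$$\epsilon^2+\Big(\frac52-\frac2K\Big)\Phi(\epsilon,\omega)>\epsilon^2+2\Phi(\epsilon,\omega)\ge\epsilon^2+\Phi(\sqrt2\epsilon,\omega).\qquad\blacksquare$$

Table 1 evaluates the bounds for clean measurements. Its second row comes from chaining the estimates in [6, Lemma 5], which bounds the squared error of FACS by $(1+\delta^2)\epsilon^2/(1-\delta^2)^2$.

**Table 1:** An SRER gain above one is guaranteed when $\eta_i$ is below the listed value (rounded). Our rows use $\nu=0$, unpruned outputs and $n\to\infty$.

| Guarantee | RIP order | $\delta=0.2$ | $\delta=0.5$ | $\delta=0.9$ |
|---|---|---|---|---|
| FACS, by [1] | $R+K$ | 0.533 | 0.167 | 0.005 |
| FACS, by [6] | $R+K$ | 0.941 | 0.671 | 0.141 |
| Theorem 1 | $2K$ | 0.961 | 0.775 | 0.324 |
| Theorem 1 | $3K$ | 0.970 | 0.816 | 0.368 |
| Theorem 2 | $2K$ | 0.816 | n/a | n/a |
| Theorem 2 | $10K$ | 0.975 | 0.809 | n/a |

## 5. CONCLUSIONS

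The RIP order needed for fusion does not have to grow with the number of participants. Given a bound $\delta<1$ on $\delta_{2K}$, a convex rule has a stronger guarantee than that of [1]. At order $tK$ with $t\ge3$, its tuned error bound is asymptotically minimax among rules that read only the columns in the union. A polynomial-time iteration comes within an explicit factor of the bound when $t-1>4\delta/(1-\delta^2)$. We leave open the exact minimax error at order $2K$, and whether (10) itself can be attained in polynomial time.
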